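\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mb}{\mathbf}
\newcommand{\eps}{\varepsilon}
\newcommand{\stdf}{\textsc{stdf}}

\title{Learning tail dependence from ranks:\\ a sharp deviation bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint behavior of $d$ extreme risks is described by the \emph{stable tail dependence function} (\stdf), usually estimated from the ranks of the $k$ largest observations. Goix, Sabourin and Cl\'emen\c{c}on bounded the uniform stochastic error of this estimator by $Cd\sqrt{\log((d+3)/\delta)/k}$ at confidence $1-\delta$. We determine the worst-case size of the error given the extremal coefficient $\theta\in[1,d]$. Its leading part is
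\[
\sqrt{\frac{2v\log(2/\delta)}{k}}+C\sqrt{\frac{(\theta-1)(d-\theta)}{k}},
\qquad
v=\frac{(\theta-1)(d-\theta)}{d-1}\Big(\theta-1+\frac{d-\theta}{d-1}\Big),
\]
with an unavoidable logarithmic correction when $\theta<1+e^{-d}$. The constant $2v$ is the best possible for every $d$ and $\theta$, and no estimator improves on the order of either displayed term. The bound is non-asymptotic and requires no smoothness of the \stdf.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system monitored through $d$ risk factors, such as river levels or asset losses, is in trouble as soon as one factor crosses a high threshold. Extreme value theory approximates the probability of this event by $l(p_1,\dots,p_d)$, where the $p_j$ are the individual crossing probabilities and $l$ is the \emph{stable tail dependence function} (\stdf). When the margins are unknown, the standard estimator is the empirical \stdf\ $l_n$. Out of $n$ observations, it uses the ranks of roughly the $k$ largest in each coordinate.

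For the large-sample theory of $l_n$ in fixed dimension, see \citet{Huang92}, \citet{DH98} and \citet{EKS12}, and \citet{BSV14} for non-differentiable $l$. The first finite-sample guarantee is the main theorem of \citet{GSC15}: if $T\ge\frac72(\frac{\log d}{k}+1)$ and $\delta\ge e^{-k}$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:GSC}
\sup_{\mb x\in[0,T]^d}|l_n(\mb x)-l(\mb x)|\le Cd\sqrt{\frac Tk\log\frac{d+3}{\delta}}+b,
\end{equation}
where $b$ is a bias term. \citet{LSS22} later gave explicit constants for the underlying VC inequality. Concentration bounds were obtained for the empirical angular measure by \citet{CJLSS23} and for the empirical variogram by \citet{ELV21}. Most recently, \citet{BCEV26} proved finite-sample linearizations of $l_n$ on sets where $l$ is smooth, with remainders that grow polynomially in the number of coordinates involved.

Inequality~\eqref{eq:GSC} does not reflect the strength of the dependence, and it leaves the exponent of the Gaussian tail unspecified. This paper settles both points in terms of one number, the extremal coefficient $\theta=l(1,\dots,1)$. The factor $d\sqrt{\log d}$ becomes $\sqrt{(\theta-1)(d-\theta)}$, apart from a correction very close to $\theta=1$. The confidence level enters through a separate term, whose constant is optimal for each pair $(d,\theta)$.

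The usual analysis bounds the fluctuations of the joint empirical measure and those of the marginal quantiles separately, and so loses the cancellation between them. We use instead the fact that $l$ is a maximum of linear forms. This expresses the error of $l_n$ \emph{exactly} as a minimum of sums of independent variables. The largest possible variance of these sums is then found by solving an extremal problem on a polytope.

Section~\ref{sec:background} recalls the properties of the \stdf\ that we need. Section~\ref{sec:concentration} presents the concentration inequality on which the analysis rests. Section~\ref{sec:stdf} contains the main result, Theorem~\ref{thm:main}, and the matching lower bounds. Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the appendices.

\section{Background on tail dependence}\label{sec:background}

Let $d\ge2$ and let $\mb X=(X^1,\dots,X^d)$ have unknown continuous margins $F_1,\dots,F_d$. As in \citet{GSC15}, we work with the uniform variables $U^j=1-F_j(X^j)$, and assume only the existence of the limit
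\[
l(\mb x)=\lim_{s\to0}s^{-1}\tilde F(s\mb x),\qquad
\tilde F(\mb x)=\P(U^j\le x_j\text{ for some }j),\qquad \mb x\in\R_+^d .
\]
The function $l$ is convex, homogeneous of degree one, nondecreasing and $1$-Lipschitz for $\|\cdot\|_1$, and it lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. It is the support function of its \emph{dependency set} $K$ \citep{Mol08}:
\begin{equation}\label{eq:K}
l(\mb x)=\max_{\mb c\in K}\mb c\cdot\mb x,\qquad
K=\{\mb c\in\R_+^d:\ \mb c\cdot\mb x\le l(\mb x)\text{ for all }\mb x\in\R_+^d\}.
\end{equation}

Write $\mb 1=(1,\dots,1)$. The \emph{extremal coefficient} $\theta=l(\mb 1)$ equals $1$ under complete tail dependence and $d$ under tail independence \citep[see][]{ST03}. Every $\mb c\in K$ satisfies $c_j\le1$ and $\sum_jc_j\le\theta$. Since both $l$ and $\|\cdot\|_1-l$ are nondecreasing,
\begin{equation}\label{eq:ends}
0\le l(\mb x)-\|\mb x\|_\infty\le(\theta-1)\|\mb x\|_\infty,\qquad
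0\le\|\mb x\|_1-l(\mb x)\le(d-\theta)\|\mb x\|_\infty .
\end{equation}
Our bounds involve the following functions of $(d,\theta)$:
\begin{equation}\label{eq:v}
a=\theta-1,\qquad p=\frac{d-\theta}{d-1},\qquad \gamma=ap,\qquad v=ap\,(a+p).
\end{equation}
Note that $a=(d-1)(1-p)$, and that
\begin{equation}\label{eq:orders}
\gamma\le\min(\theta-1,d-\theta)\le2\gamma,\qquad \theta/2\le a+p\le\theta .
\end{equation}
Thus $\gamma$ measures the distance from $\theta$ to the nearer end of its range, and $v$ is of order $\gamma\theta$.

Throughout, $\mb X_1,\dots,\mb X_n$ are independent copies of $\mb X$, and $k,T$ are positive reals with $2kT\le n$. This condition keeps the arguments of $\tilde F$ below in $[0,1]^d$. We write $\|\cdot\|_T$ for the supremum norm on $[0,T]^d$ and set
\begin{equation}\label{eq:b}
b=\sup_{\mb x\in[0,2T]^d}\Big|\frac nk\tilde F\Big(\frac kn\mb x\Big)-l(\mb x)\Big|,
\qquad
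\kappa=d+\log^+\frac{1}{\theta-1+b/T+1/(kT)} .
\end{equation}
The bias $b$ is the one in~\eqref{eq:GSC}. We always have $\kappa\le d+\log^+(kT)$, and $\kappa\le2d$ if $\theta\ge1+e^{-d}$. The letter $C$ denotes absolute constants, which may change from line to line.

\section{A concentration inequality adapted to rank statistics}\label{sec:concentration}

In this section $T=1$. Put $\mb V_i=\frac nk\mb U_i$ and define, for $A\subset(0,\infty)^d$,
\[
\mu(A)=\frac nk\,\P(\mb V_1\in A),\qquad \mu_n(A)=\frac1k\sum_{i=1}^n\ind_A(\mb V_i),\qquad G=\mu_n-\mu .
\]
Integrals are written $\mu f$, $\mu_nf$, $Gf$. Let $A_j(s)=\{\mb z\in(0,\infty)^d:z_j\le s\}$ and $A(\mb y)=\bigcup_jA_j(y_j)$. For $\mb y\in[0,2]^d$ we have $\mu(A_j(y_j))=y_j$ and $|\mu(A(\mb y))-l(\mb y)|\le b$. For $\mb c\in K$, introduce
\[
f_{\mb y,\mb c}=\ind_{A(\mb y)}-\sum_{j=1}^dc_j\ind_{A_j(y_j)},\qquad
\Delta(\mb y,\mb c)=l(\mb y)-\mb c\cdot\mb y\ge0 .
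\]
Then
\begin{equation}\label{eq:range}
1-\theta\le f_{\mb y,\mb c}\le1,\qquad |\mu f_{\mb y,\mb c}-\Delta(\mb y,\mb c)|\le b .
\end{equation}

\begin{theorem}\label{thm:conc}
Let $\eta\in[0,1]$, $t>0$ and $\eps=(\kappa+\theta t)/k$. With probability at least $1-e^{-t}$,
\[
\sup_{\mb y\in[0,1+\eta]^d,\ \mb c\in K}\big\{|Gf_{\mb y,\mb c}|-\Delta(\mb y,\mb c)\big\}
\le\sqrt{\frac{2(1+\eta)vt}{k}}+C\Big(\sqrt{\frac{\gamma\kappa}{k}}+\sqrt{b\eps}+\eps\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:conc}. Its central step is the variance bound
\[
\mu f_{\mb y,\mb c}^2\le(1+\eta)v+2\theta\Delta(\mb y,\mb c)+3\theta b .
\]
A second step bounds the expected supremum of $|Gf_{\mb y,\mb c}|$ over the sublevel sets of $\Delta$. Bousquet's inequality then combines the two.

\begin{remark}(\textsc{Interpretation})
If $l$ is differentiable at $\mb y$ and $\mb c=\nabla l(\mb y)$, then $\Delta(\mb y,\mb c)=0$ and $f_{\mb y,\mb c}$ is the classical influence function of $l_n$ \citep{EKS12,BCEV26}. Letting $\mb c$ range over all of $K$ removes the need for derivatives. The additional functions may have a variance larger than $v$, but the penalty $\Delta$ compensates for the excess.
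\end{remark}

\section{A sharp bound on the STDF}\label{sec:stdf}

The empirical \stdf\ is
\[
l_n(\mb x)=\frac1k\,\#\big\{i:\ \text{for some $j$, $X_i^j$ is among the $\lfloor kx_j\rfloor$ largest of }X_1^j,\dots,X_n^j\big\}.
\]
The following is our main result. The quantities $v,\gamma,b,\kappa$ are defined in \eqref{eq:v} and~\eqref{eq:b}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and assume $\frac72\log\frac2\delta\le kT\le\frac n2$. Put $\eps=(\kappa+\theta\log\frac2\delta)/k$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|l_n-l\|_T\le\sqrt{\frac{2vT}{k}\log\frac2\delta}+C\sqrt{\frac{\gamma\kappa T}{k}}+C\big(\eps+\sqrt{b\eps}\big)+b .
\end{equation}
\end{theorem}

\begin{remark}(\textsc{Comparison with the Earlier Bound})
The conditions of \eqref{eq:GSC} imply $kT\ge\frac72\log\frac2\delta$. For every $\theta$, inequality~\eqref{eq:main} implies
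\[
\|l_n-l\|_T\le Cd\sqrt{\frac Tk\log\frac2\delta}+b,
\]
which is \eqref{eq:GSC} without the $\log d$. To see this, use $v\le d^2$, $\gamma\le d$ and $b\le2dT$, and note that $L=\kappa-d$ satisfies $\gamma L\le1$, $bL\le T$ and $L\le\sqrt{kT}$. The gain is larger near either end of the range of $\theta$. If $\theta$ or $d-\theta$ stays bounded, and $T,\delta$ are fixed, the error is $O(\sqrt{d/k}+d/k+b)$. The stochastic part then vanishes when $d=o(k)$, whereas \eqref{eq:GSC} requires $d^2\log d=o(k)$.
\end{remark}

\begin{remark}(\textsc{Size of the Constant})
For $d=2$ we have $v=\chi(1-\chi)$, where $\chi=2-\theta$ is the tail correlation. In any dimension $v\le\theta(\theta-1)$, so the price of high confidence is bounded in terms of $\theta$ alone. The maximum of $v$ over $\theta$ is at most $(d-1)^2/4$, and is equivalent to $4d^2/27$ as $d\to\infty$.
\end{remark}

The next result, proved in Appendix~\ref{app:lower}, shows that the leading terms of \eqref{eq:main} cannot be improved.

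\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c_*,a_*>0$ such that the following holds for all $d\ge2$, $\theta\in(1,d)$ and $T>0$. In (i) and (ii), $k\to\infty$ and $k/n\to0$.
\begin{enumerate}
\item[(i)] There is a distribution with extremal coefficient $\theta$, and with $b=0$ for large $n$, such that for all $\lambda>0$,
\[
\liminf\P\big(\sqrt{k/T}\,\|l_n-l\|_T>\lambda\big)\ge\P\big(\mathcal N(0,v)>\lambda\big).
\]
\item[(ii)] If $\theta-1\le a_*$, there is a distribution with extremal coefficient $\theta$, and with $b=0$ for large $n$, such that
\[
\liminf\P\Big(\sqrt{k/T}\,\|l_n-l\|_T>c_*\sqrt{\gamma\log\tfrac1{\theta-1}}\Big)\ge\tfrac12 .
\]
\item[(iii)] Let $n\ge6\theta kT$ and $\delta\le1/20$. Let $\mathcal P$ be the set of distributions with continuous margins, $b=0$ and $|l(\mb 1)-\theta|\le\gamma/2$. For every estimator $\hat l$ based on $\mb X_1,\dots,\mb X_n$, there is a distribution in $\mathcal P$ under which, with probability greater than $\delta$,
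\begin{equation}\label{eq:minimax}
\|\hat l-l\|_T\ge c_*\min\bigg\{\gamma T,\ \sqrt{\frac{\gamma T}{k}\Big(d+\theta\log\frac1\delta\Big)}\bigg\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}(\textsc{Exact Constant and Minimax Rate})
Letting $\lambda\to\infty$ in (i) shows that $v$ cannot be replaced by a smaller number in \eqref{eq:main}, even if $C$ may depend on $d$ and $\theta$. By (ii), the logarithm in $\kappa$ is needed.

For $\theta\ge1+e^{-d}$, \eqref{eq:minimax} is the minimax rate over $\mathcal P$ up to absolute constants. Indeed, on $\mathcal P$ the numbers $l(\mb 1)-1$ and $d-l(\mb 1)$ are within a factor $2$ of $\theta-1$ and $d-\theta$, and $\kappa\le3d$. If $\gamma kT\ge4(d+\theta\log\frac2\delta)$, Theorem~\ref{thm:main} applies and shows that $l_n$ attains the rate. Otherwise the rate is of order $\gamma T$. By \eqref{eq:ends} and~\eqref{eq:orders}, it is then attained by one of the deterministic estimators $\|\cdot\|_\infty$ and $\|\cdot\|_1$.
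\end{remark}

We turn to the proof of Theorem~\ref{thm:main}. The value of $l_n(T\mb x)$ computed with parameter $k$ is $T$ times the value of $l_n(\mb x)$ computed with parameter $kT$; see also \citet[Remark~3.8]{BCEV26}. Replacing $(k,T)$ by $(kT,1)$ therefore leaves $\kappa$ unchanged and divides every term of \eqref{eq:main} by $T$. So we assume $T=1$. We write $t=\log(2/\delta)$, so that $k\ge7t/2>2$. Two lemmas reduce the problem to Theorem~\ref{thm:conc}.

\begin{lemma}[Exact representation of the error]\label{lem:link}
For $\mb y\in\R_+^d$, let $\mb x(\mb y)$ have coordinates $\mu_n(A_j(y_j))$. Almost surely, for all $\mb y$,
\begin{equation}\label{eq:exact}
l_n(\mb x(\mb y))-l(\mb x(\mb y))=\min_{\mb c\in K}\mu_nf_{\mb y,\mb c}.
\end{equation}
Moreover, for $\eta\in[0,1]$ and $\Omega=\sum_j\big(1-\mu_n(A_j(1+\eta))\big)_+$,
\[
\|l_n-l\|_T\le\sup_{\mb y\in[0,1+\eta]^d,\ \mb c\in K}\big\{|Gf_{\mb y,\mb c}|-\Delta(\mb y,\mb c)\big\}+b+\Omega+\frac dk .
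\]
\end{lemma}

\begin{proof}
Almost surely there are no ties within a coordinate. The $k\mu_n(A_j(y_j))$ observations that are largest in coordinate $j$ are those with $\mb V_i\in A_j(y_j)$. Hence $l_n(\mb x(\mb y))=\mu_n(A(\mb y))$, and \eqref{eq:K} gives \eqref{eq:exact}.

Call $Z$ the supremum in the statement and let $\mb y\in[0,1+\eta]^d$. By \eqref{eq:range}, $\mu_nf_{\mb y,\mb c}\ge-Z-b$ for every $\mb c\in K$. For a vector $\mb c$ with $\Delta(\mb y,\mb c)=0$ we also have $\mu_nf_{\mb y,\mb c}\le Z+b$. So \eqref{eq:exact} is at most $Z+b$ in absolute value.

Given $\mb x\in[0,1]^d$, put $x'_j=\min\{\lfloor kx_j\rfloor/k,\ \mu_n(A_j(1+\eta))\}$. Then $\mb x'=\mb x(\mb y)$ for some $\mb y\in[0,1+\eta]^d$. Both $l_n(\mb x)-l_n(\mb x')$ and $l(\mb x)-l(\mb x')$ lie in $[0,\Omega+d/k]$, and the claim follows.
\end{proof}

\begin{lemma}[Bound on the marginal shortfall]\label{lem:short}
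If $\eta=\min\big\{1,\sqrt{7(t+\log k)/(2k)}\big\}$, then $\P(\Omega>d/k)\le e^{-t}$.
\end{lemma}

\begin{proof}
The count $N=k\mu_n(A_j(1+\eta))$ is binomial with mean $(1+\eta)k$. For $\lambda=\log(1+\eta)$ we have $\E e^{-\lambda N}\le e^{-k\eta}$ and $e\lambda\ge\eta$. Also $\eta-\lambda\ge(1-\log2)\eta^2\ge2\eta^2/7$. Since $z_+\le e^{\lambda z}/(e\lambda)$,
\[
\E(k-N)_+\le\eta^{-1}e^{-2k\eta^2/7}.
\]
If $\eta=1$, this is at most $e^{-t}$ because $k\ge7t/2$. Otherwise it equals $e^{-t}/(k\eta)\le e^{-t}$. Thus $\E\Omega\le e^{-t}d/k$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ as in Lemma~\ref{lem:short}. By the two lemmas and Theorem~\ref{thm:conc}, with probability at least $1-2e^{-t}=1-\delta$,
\[
\|l_n-l\|_T\le\Big(1+\frac\eta2\Big)\sqrt{\frac{2vt}{k}}+C\Big(\sqrt{\frac{\gamma\kappa}k}+\sqrt{b\eps}+\eps\Big)+b+\frac{2d}k .
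\]
We have $d/k\le\eps$. Finally, $v\le\min(\theta^2,\gamma d)$ and $\log k\le\sqrt k$ give
\[
\eta\sqrt{\frac{2vt}k}\le\frac{3\sqrt v\,(t+\log k)}{k}\le3\eps+3\sqrt{\frac{\gamma\kappa}k}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Given the dimension and the extremal coefficient, we have identified the exact Gaussian exponent of the worst-case uniform error of $l_n$, and the order of its typical size. The existence of the \stdf\ is the only assumption on the dependence, and the bias term is the same as in \citet{GSC15}.

Three questions remain. We have not made the constant $C$ explicit. The constant $2v$ is shown to be optimal for $l_n$, while for arbitrary estimators our lower bound gives only its order. Lastly, for $\theta<1+e^{-d}$ the logarithm in $\kappa$ is necessary for $l_n$, and we have not determined whether another estimator avoids it.

\appendix

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

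We use two known inequalities. All suprema to which we apply them reduce to countable ones, by right-continuity in $\mb y$ and continuity in $\mb c$. The first inequality combines the maximal deviation theorem and the bound on relative Rademacher averages in Appendix~A of \citet{GSC15}, written in our normalization.

\begin{proposition}\label{prop:VC}
Let $\mathcal A$ be a class of subsets of a set $B$, with VC dimension at most $V$, where $V\ge1$. For $z>0$, with probability at least $1-e^{-z}$,
\[
\sup_{A\in\mathcal A}|G(A)|\le C\Big(\sqrt{\mu(B)(V+z)/k}+z/k\Big).
\]
In particular, the $L^4$ norm of this supremum is at most $C(\sqrt{V\mu(B)/k}+1/k)$.
\end{proposition}

The sets $A(\mb y)$ are complements of orthants, so they form a class of VC dimension $d$. Taking complements, or intersecting with a fixed set, does not increase this dimension.

\begin{proposition}[\citealp{Bou02}]\label{prop:Bou}
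Let $S=\sup_g\sum_{i=1}^ng(\mb V_i)$, over a countable class of functions with $\E g(\mb V_1)=0$, $|g|\le M$ and $n\E g(\mb V_1)^2\le w$. With probability at least $1-e^{-t}$,
\[
S\le\E S+\sqrt{2t(w+2M\E S)}+Mt/3 .
\]
\end{proposition}

We begin with the extremal problem from which $v$ arises. The use of tight sets in the next two proofs is standard in the theory of polymatroids \citep{Edm70}.

\begin{lemma}[An extremal problem]\label{lem:extremal}
Let $\nu$ be a finite measure and let $B_1,\dots,B_d$ be sets with $m_j=\nu(B_j)\le1$. Write $B_J=\bigcup_{j\in J}B_j$ and $B=\bigcup_jB_j$. Let $\beta\ge0$, and let $\mb c\in[0,1]^d$ satisfy $\sum_jc_j\le\theta$, $\sum_j(1-c_j)m_j\le d-\theta+\beta$, and
\begin{equation}\label{eq:Hall}
\sum_{j\in J}c_jm_j\le\nu(B_J)\qquad\text{for all }J\subset\{1,\dots,d\}.
\end{equation}
Then $f=\ind_B-\sum_jc_j\ind_{B_j}$ satisfies $\nu f^2\le v+\nu f+\theta\beta$.
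\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a vertex.} We may set $c_j=0$ whenever $m_j=0$. Consider the nonnegative vectors that vanish at these indices, satisfy \eqref{eq:Hall}, and have the same values of $\sum_jc_j$ and $\sum_jc_jm_j$ as $\mb c$. They form a polytope in $[0,1]^d$. On it the hypotheses hold, $\nu f$ is constant and $\nu f^2$ is convex. So we may assume that $\mb c$ is a vertex. We may also assume that its support $H$ is nonempty, since otherwise $f^2=f$.

Call $J$ \emph{tight} if equality holds in \eqref{eq:Hall}. As $J\mapsto\nu(B_J)$ is submodular, unions and intersections of tight sets are tight. If $J$ is tight, so is $J\cap H$. Let $I$ be a minimal nonempty tight subset of $H$ if there is one, and let $I=H$ otherwise. In both cases, every tight set contains $I$ or is disjoint from it.

If $|I|\ge3$, there is $\mb h\ne\mb 0$ supported on $I$ with $\sum_jh_j=\sum_jh_jm_j=0$. Then $\mb c\pm s\mb h$ lie in the polytope for small $s$, which is impossible at a vertex. Hence $|I|\le2$.

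\emph{Step 2: the block $I$.} Put $r_j=(1-c_j)m_j$ for $1\le j\le d$, and
\[
g_0=\ind_{B_I}-\sum_{j\in I}c_j\ind_{B_j},\qquad c_0=\Big(\sum_{j\in I}c_j-1\Big)_+ .
\]
By \eqref{eq:Hall}, $\nu g_0\ge0$. We claim that the negative part of $g_0$ is $c_0$ times the indicator of a set of some measure $r_0$, with
\begin{equation}\label{eq:block}
r_0\le\sum_{j\in I}r_j,\qquad c_0+r_0\le1,\qquad \nu g_0^2\le c_0r_0+\nu g_0 .
\end{equation}
If $c_0=0$, then $0\le g_0\le1$ and we take $r_0=0$. Otherwise $I=\{1,2\}$, say. Then $g_0=-c_0$ on $B_1\cap B_2$, and $0\le g_0\le1-c_0$ elsewhere. With $r_0=\nu(B_1\cap B_2)$ we get $r_0+\nu g_0=r_1+r_2\le1-c_0$, and
\[
\nu g_0^2\le c_0^2r_0+(1-c_0)(\nu g_0+c_0r_0)\le c_0r_0+\nu g_0 .
\]

\emph{Step 3: reduction to $d-1$ pairs.} We show that
\begin{equation}\label{eq:Q}
\nu f^2\le\nu f+Q,\qquad Q=\sum_ic_ir_i\Big(1+\sum_{j\ne i}c_j\Big),
\end{equation}
where the sums run over $d-1$ nonnegative pairs $(c_i,r_i)$ with
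\begin{equation}\label{eq:pairs}
c_i+r_i\le1,\qquad \sum_ic_i\le a,\qquad \sum_ir_i\le d-\theta+\beta .
\end{equation}
If $I$ is not tight, then $I=H$ and $f=g_0+\ind_{B\setminus B_I}$. By \eqref{eq:block}, $\nu f^2\le\nu f+c_0r_0$. We take the pair $(c_0,r_0)$ together with $d-2$ zero pairs.

Suppose now that $I$ is tight. Then $\nu g_0=0$, and $\sum_{j\in I}c_j\ge1$ because $\nu(B_I)\ge\max_{j\in I}m_j>0$. Apply the supply--demand theorem \citep{Gale57} to the atoms generated by the $B_j$. It states that under \eqref{eq:Hall} there are functions $w_j\ge0$, vanishing outside $B_j$, with $\sum_jw_j\le1$ and $\nu w_j=c_jm_j$. After taking the product of $\nu$ with the uniform law on $[0,1]$, we thus have disjoint sets $W_j\subset B_j$ of measure $c_jm_j$. By tightness, those with $j\in I$ cover $B_I$ up to a null set. Let $E=B\setminus\bigcup_jW_j$, so that $\nu(E)=\nu f$. Almost everywhere,
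\[
f=\ind_E+g_0+\sum_{j\notin I}g_j,\qquad g_j=\ind_{W_j}-c_j\ind_{B_j}.
\]
The positive parts of these summands have disjoint supports. For $i=0$ and for $i\notin I$, the negative part of $g_i$ is $c_i$ times the indicator of a set of measure $r_i$, and $\nu g_i^2\le c_ir_i$. Therefore $\ind_Eg_i\le0$, and $\nu(g_ig_j)\le c_ic_jr_i$ for $i\ne j$. Expanding the square gives \eqref{eq:Q}, and \eqref{eq:pairs} follows from \eqref{eq:block} and the hypotheses. If $|I|=2$, there are $d-1$ pairs. If $|I|=1$, then $c_0=r_0=0$, and discarding this pair leaves $d-1$.

\emph{Step 4: maximizing $Q$.} The function $Q$ is nondecreasing in each variable, and $\partial Q/\partial r_i\le\theta$. At a cost of at most $\theta\beta$, we may lower the $r_i$ until $\sum_ir_i\le d-\theta$. Then $\sum_ic_i\le a\le\sum_i(1-r_i)$. So we can raise each $c_i$ within $[c_i,1-r_i]$ until $\sum_ic_i=a$, and then raise $r_i$ to $1-c_i$.

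Now $Q=\sum_i\psi(c_i)$ with $\psi(z)=z(1-z)(\theta-z)$. Since $\psi''(z)=6z-2(2+a)$, the function $\psi$ is concave on $[0,\min(1,a)]$, which contains every $c_i$. The mean of the $c_i$ is $1-p$. Jensen's inequality gives $Q\le(d-1)\psi(1-p)=ap(a+p)=v$.
\end{proof}

\begin{lemma}[Variance bound]\label{lem:var}
For $\mb y\in[0,1+\eta]^d$ and $\mb c\in K$,
\[
\mu f_{\mb y,\mb c}^2\le(1+\eta)v+2\theta\Delta(\mb y,\mb c)+3\theta b .
\]
\end{lemma}

\begin{proof}
Put $B_j=A_j(y_j)$ and $\Delta=\Delta(\mb y,\mb c)$. Applying \eqref{eq:K} to $\mb y$ with the coordinates outside $J$ set to zero gives $\sum_{j\in J}c_jy_j\le\mu(B_J)+b$ for all $J$.

Among the vectors $\mb 0\le\mb c'\le\mb c$ with $\sum_{j\in J}c'_jy_j\le\mu(B_J)$ for all $J$, choose one that maximizes $\sum_jc'_j$. The union $J$ of its tight sets is tight, and contains every $j$ with $c'_j<c_j$. Hence
\[
(\mb c-\mb c')\cdot\mb y=\sum_{j\in J}c_jy_j-\mu(B_J)\le b .
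\]
Write $f=f_{\mb y,\mb c}$ and $f'=f_{\mb y,\mb c'}$. Then $\mu f'\le\Delta+2b$, and \eqref{eq:ends} gives $\sum_j(1-c'_j)y_j\le(1+\eta)(d-\theta)+\Delta+b$. Lemma~\ref{lem:extremal} with $\nu=\mu/(1+\eta)$ yields
\[
\mu f'^2\le(1+\eta)v+(\Delta+2b)+\theta(\Delta+b).
\]
Finally, $1-\theta\le f\le f'$ implies $f^2-f'^2\le2(\theta-1)(f'-f)$, so $\mu f^2\le\mu f'^2+2(\theta-1)b$.
\end{proof}

\begin{lemma}[Local expected supremum]\label{lem:exp}
For $u\ge\gamma+b+1/k$,
\[
\E\sup\big\{|Gf_{\mb y,\mb c}|:\ \mb y\in[0,2]^d,\ \mb c\in K,\ \Delta(\mb y,\mb c)<u\big\}\le C\Big(\sqrt{\frac{\kappa u}k}+\frac\kappa k\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:orders}, after doubling $u$ we may assume $u\ge\min(\theta-1,d-\theta)+b+1/k$. One of the following three cases then applies.

\emph{Case 1: $u\ge d-\theta+b$.} Let $N=\sum_j\ind_{A_j(2)}$ and $B=\{N\ge2\}$. The integral of $(N-1)_+$ is $2d-\mu(A(2\cdot\mb 1))\le2u$. Hence $\mu(B)\le2u$ and $\sum_j\mu(A_j(2)\cap B)\le4u$. Outside $B$ the sets $A_j(y_j)$ are disjoint, so
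\[
f_{\mb y,\mb c}=\ind_{A(\mb y)\cap B}-\sum_j\ind_{A_j(y_j)\cap B}+\sum_j(1-c_j)\ind_{A_j(y_j)} .
\]
Apply Proposition~\ref{prop:VC} with $V=d$ to the first term, and with $V=1$ to each summand of the second. By the Cauchy--Schwarz inequality, these two terms contribute at most $C(\sqrt{du/k}+d/k)$.

For the third term, put $\rho=u/d$ and $Y_j=\sup_{s\in[0,2]}|G(A_j(s))|/(s+\rho)^{3/4}$. Summing Proposition~\ref{prop:VC} over the ranges $2^i\rho\le s+\rho<2^{i+1}\rho$, $i\ge0$, gives
\[
(\E Y_j^4)^{1/4}\le C\rho^{-3/4}\big(\sqrt{\rho/k}+1/k\big).
\]
By \eqref{eq:ends}, $\sum_j(1-c_j)y_j\le2(d-\theta)+u\le3u$. H\"older's inequality then gives
\[
\sum_j(1-c_j)|G(A_j(y_j))|\le\sum_j\big((1-c_j)y_j+\rho\big)^{3/4}Y_j\le(4u)^{3/4}\Big(\sum_jY_j^4\Big)^{1/4}.
\]
The expectation of the right side is at most $Cd(\sqrt{\rho/k}+1/k)=C(\sqrt{du/k}+d/k)$.

\emph{Case 2: $u\ge\theta-1+b$ and $u\ge1$.} Here $\theta\le2u$ and $\mu(A(2\cdot\mb 1))\le4u$. Since $\sum_jc_j^2\le\theta$,
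\[
|Gf_{\mb y,\mb c}|\le|G(A(\mb y))|+\sqrt\theta\,\Big(\sum_j\sup_{s\in[0,2]}|G(A_j(s))|^2\Big)^{1/2}.
\]
Proposition~\ref{prop:VC} bounds the expected supremum by $C(\sqrt{du/k}+d/k)$.

\emph{Case 3: $\theta-1+b+1/k\le u<1$.} Choose a grid in $[0,2]$ that contains $0$ and $2$, has mesh at most $u$, and has at most $4/u$ points. For an index $j$ and grid points $s\le r$, let
\[
B_{j,s,r}=A(r\mb 1)\setminus A_j(s),\qquad
\mathcal A_{j,s,r}=\big\{B_{j,s,r}\setminus A(\mb y'):\ \mb y'\in[0,2]^d\big\}.
\]
We have $\mu(B_{j,s,r})\le\theta r+b-s\le r-s+2u$. The logarithm of the number of triples is at most $\log(16d/u^2)\le C\kappa$. By Proposition~\ref{prop:VC} and a union bound, there is a random variable $Y$ with $\E Y\le C$ such that
\begin{equation}\label{eq:triples}
|G(A)|\le Y\Big(\sqrt{(r-s+2u)\kappa/k}+\kappa/k\Big)\qquad\text{for all }(j,s,r)\text{ and all }A\in\mathcal A_{j,s,r}.
\end{equation}

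Fix $(\mb y,\mb c)$ with $\Delta(\mb y,\mb c)<u$. Let $r$ be $\|\mb y\|_\infty=y_{j_*}$ rounded up to the grid, and let $s_j$ be $y_j$ rounded down. Then
\[
f_{\mb y,\mb c}=\Big(1-\sum_jc_j\Big)\ind_{A(r\mb 1)}-\ind_{A(r\mb 1)\setminus A(\mb y)}+\sum_jc_j\ind_{A(r\mb 1)\setminus A_j(y_j)} .
\]
These sets belong to $\mathcal A_{1,0,r}$, $\mathcal A_{j_*,s_{j_*},r}$ and $\mathcal A_{j,s_j,r}$, respectively. Since $\theta<2$, the absolute values of the coefficients sum to at most $4$. From $\mb c\cdot\mb y\ge l(\mb y)-u\ge r-2u$ and $(\theta-1)r\le2u$ we obtain
\[
\Big|1-\sum_jc_j\Big|\,r\le2u,\qquad r-s_{j_*}\le u,\qquad \sum_jc_j(r-s_j)\le\theta r-\mb c\cdot\mb y+\theta u\le6u .
\]
By \eqref{eq:triples} and the Cauchy--Schwarz inequality, $|Gf_{\mb y,\mb c}|\le CY(\sqrt{\kappa u/k}+\kappa/k)$.
\end{proof}

We now combine the last two lemmas by a weighting argument, of the kind used for excess risk bounds by \citet{MN06}.

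\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $C_0\ge1$ be a constant to be chosen; the constants $C$ below do not depend on it. Set
\[
s=\sqrt{2(1+\eta)vt/k},\qquad R=\sqrt{\gamma\kappa/k}+\sqrt{b\eps}+\eps,\qquad D=s+C_0R,
\]
\[
\omega(\mb y,\mb c)=\max\Big\{1,\frac{\Delta(\mb y,\mb c)}D\Big\},\qquad
S=\sup_{\mb y\in[0,1+\eta]^d,\ \mb c\in K}\frac{|Gf_{\mb y,\mb c}|}{\omega(\mb y,\mb c)} .
\]
If $S\le D$, then $|Gf_{\mb y,\mb c}|-\Delta\le\max(D,\Delta)-\Delta\le D$ for all $(\mb y,\mb c)$. It is therefore enough to show that $\P(S>D)\le e^{-t}$.

Let $u=\gamma+b+D$. For $i\ge1$ we have $\omega\ge2^{i-1}$ on $\{2^{i-1}D\le\Delta<2^iD\}$. Applying Lemma~\ref{lem:exp} at the levels $2^iu$, $i\ge0$, and summing gives $\E S\le C(\sqrt{\kappa u/k}+\kappa/k)$. Since $v\le\gamma\theta$, we have $s\le2\sqrt{\gamma\eps}\le\gamma+\eps$, so $u\le2\gamma+b+\eps+C_0R$. As $\kappa/k\le\eps\le R$, it follows that
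\[
\E S\le C\sqrt{C_0}\,R .
\]

Apply Proposition~\ref{prop:Bou} to the centered versions of the functions $\pm f_{\mb y,\mb c}/(k\omega)$. By \eqref{eq:range} we may take $M=\theta/k$. By Lemma~\ref{lem:var} we may take $w=((1+\eta)v+2\theta D+3\theta b)/k$. Since $\theta t/k\le\eps$,
\[
2t(w+2M\E S)\le s^2+\eps\,(4D+6b+4\E S)\le(s+2\eps)^2+CC_0R^2 .
\]
Thus $S\le s+C\sqrt{C_0}\,R$ with probability at least $1-e^{-t}$. This is at most $D$ once $C_0\ge C^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{A common-shock family.}
We use a model of the type introduced by \citet{MO67}. Let $0<s\le1/(3\theta)$ and $\mb h=(h_0,\dots,h_d)\in[0,\frac12]^{d+1}$. Put $\lambda_0=p(1+h_0)$, and $\lambda_j=(1-p)(1+h_j)$ for $j\ge1$. Since $p+d(1-p)=\theta$, we have $s\sum_{j\ge0}\lambda_j\le1/2$.

Draw a label equal to $j\in\{0,\dots,d\}$ with probability $s\lambda_j$, and equal to a dummy value otherwise. Draw $\xi$ uniformly on $(0,1)$, independently of the label. Set $X^j=\xi$ if the label is $0$ or $j$, and $X^j=-\xi$ otherwise. Call this law $P_{\mb h}$.

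The margins are continuous, and $\lambda_0+\lambda_j\ge1$. For $x_j\le s$, the event $U^j\le x_j$ occurs exactly when the label is $0$ or $j$ and $s(\lambda_0+\lambda_j)(1-\xi)\le x_j$. Hence $\tilde F$ coincides on $[0,s]^d$ with
\[
l_{\mb h}(\mb x)=\sum_{j=1}^dw_jx_j+\max_j\,(1-w_j)x_j,\qquad
w_j=\frac{\lambda_j}{\lambda_0+\lambda_j}=1-p+\frac{p(1-p)(h_j-h_0)}{\lambda_0+\lambda_j}.
\]
So $l_{\mb h}$ is the \stdf, and $b=0$ whenever $2kT/n\le s$. Moreover $l_{\mb h}(\mb 1)=1+\sum_jw_j-\min_jw_j$ and $\gamma=(d-1)p(1-p)$. Therefore $l_{\mb 0}(\mb 1)=\theta$ and $|l_{\mb h}(\mb 1)-\theta|\le\gamma/2$.

\paragraph{A Gaussian lower bound.}
Fix finitely many pairs $(\mb y_i,\mb c_i)\in[0,T)^d\times K$ and write $f_i=f_{\mb y_i,\mb c_i}$. With probability tending to one, all the $\mb x(\mb y_i)$ lie in $[0,T]^d$. Identity~\eqref{eq:exact}, which does not involve $T$, then gives
\begin{equation}\label{eq:gauss}
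\sqrt k\,\|l_n-l\|_T\ge\max_i\big(-\sqrt k\,\mu_nf_i\big).
\end{equation}
In the two examples below, for large $n$ we have $\mu f_i=0$ and the numbers $\mu(f_if_j)$ do not depend on $n$. The $f_i$ are bounded, so Lindeberg's theorem shows that $(-\sqrt k\,\mu_nf_i)_i$ converges in law to a centered Gaussian vector with these covariances.

\paragraph{Proof of (i).}
Take $P_{\mb 0}$ with $s=1/(3\theta)$, so that $l(\mb x)=(1-p)\|\mb x\|_1+p\|\mb x\|_\infty$. Let $\mb y=r\mb 1$ with $r<T$, and let $\mb c=(1,1-p,\dots,1-p)\in K$. On $A(\mb y)$, the function $f_{\mb y,\mb c}$ takes three values. It equals $-a$ for label $0$, which carries $\mu$-mass $pr$. It equals $0$ for label $1$. It equals $p$ for labels $2,\dots,d$, which together carry mass $ar$. Thus $\mu f_{\mb y,\mb c}=0$ and $\mu f_{\mb y,\mb c}^2=r(pa^2+ap^2)=rv$. Apply \eqref{eq:gauss} and let $r\uparrow T$.

\paragraph{Proof of (ii).}
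Let $a\le1/2$. Take $\xi$ uniform on $(0,1)$ and an independent uniform sign $\sigma$. Set $X^1=-\xi/(1+\sigma a)$ and $X^2=\dots=X^d=-\xi/(1-\sigma a)$. For $x\le1/2$ we have $\P(-X^j\le x)=x$. Hence $\tilde F$ coincides on $[0,\frac12]^d$ with
\[
l(\mb x)=\E\max\Big\{(1+\sigma a)x_1,\ (1-\sigma a)\max_{j\ge2}x_j\Big\}.
\]
So $l(\mb 1)=\theta$, $b=0$ for large $n$, and $\mb c=(\theta/2,\theta/2,0,\dots,0)\in K$.

Take $\mb y_i=r_i\mb 1$ with $r_i=T(\frac12+2ai)$, for the integers $0\le i<1/(4a)$. View $f_i=f_{\mb y_i,\mb c}$ as a function of $n\xi/k$, whose image measure under $\mu$ is Lebesgue measure on $(0,n/k)$. It equals $-a$ on $(0,r_i(1-a)]$, equals $(1-a)/2$ on $(r_i(1-a),r_i(1+a)]$, and vanishes beyond. So $\mu f_i=0$ and $\mu f_i^2\le aT$. For $i<j$, the function $f_i$ vanishes on $(r_j(1-a),r_j(1+a)]$, which gives $\mu(f_i-f_j)^2\ge aT/16$.

By Sudakov's inequality, the maximum of the limiting Gaussian vector has mean at least $C^{-1}\sqrt{aT\log(1/(4a))}$. By Gaussian concentration its variance is at most $aT$; see \citet{BLM13} for both facts. Since $\gamma\le a$, Chebyshev's inequality and \eqref{eq:gauss} prove (ii) when $a_*$ is small enough.

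\paragraph{Proof of (iii).}
Take $s=2kT/n\le1/(3\theta)$, so that every $P_{\mb h}$ belongs to $\mathcal P$. The Kullback--Leibler divergence between $P_{\mb h}$ and $P_{\mb h'}$ is at most the $\chi^2$ divergence between the laws of the labels. The dummy label has probability at least $1/2$. By the Cauchy--Schwarz inequality, its contribution is therefore at most that of all other labels together. This gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_{\mb h}^{\otimes n},P_{\mb h'}^{\otimes n})\le4kT\Big[p(h_0-h_0')^2+(1-p)\sum_{j\ge1}(h_j-h_j')^2\Big].
\end{equation}
The testing inequalities and the packing bound used below are in \citet[Chapter~2]{Tsy09}.

\emph{Two hypotheses.} Let $\tau\in(0,\frac12]$. Take $\mb h=(\tau,0,\dots,0)$ if $p\le a$, and $\mb h=(0,\tau,\dots,\tau)$ otherwise. In both cases $|l_{\mb h}(T\mb 1)-l_{\mb 0}(T\mb 1)|\ge\frac23\gamma T\tau$. Since $d(1-p)\le2a$, the divergence \eqref{eq:KL} from $\mb h'=\mb 0$ is at most $8kT\min(a,p)\tau^2$. Choose
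\[
\tau=\min\bigg\{\frac12,\ \sqrt{\frac{\log(1/\delta)}{16kT\min(a,p)}}\bigg\}.
\]
By the Bretagnolle--Huber inequality, every test errs under one of the two laws with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\sqrt\delta>\delta$. Under one of them, therefore, $\|\hat l-l\|_T\ge\gamma T\tau/3$ with probability greater than $\delta$. Since $\gamma/\min(a,p)=\max(a,p)\ge\theta/4$,
\[
\gamma T\tau\ge\frac18\min\bigg\{\gamma T,\ \sqrt{\frac{\gamma\theta T}{k}\log\frac1\delta}\bigg\}.
\]
This proves \eqref{eq:minimax} when $d\le32\,\theta\log(1/\delta)$.

\emph{Many hypotheses.} In the remaining case $d>32\theta$, so $d\ge32$ and $p\ge1/2$. By the Varshamov--Gilbert bound, there are at least $2^{d/8}$ vectors $\mb e\in\{0,1\}^d$ at pairwise Hamming distance at least $d/8$. Consider the corresponding parameters $\mb h=(0,\tau\mb e)$, with
\[
\tau=\min\bigg\{\frac12,\ \sqrt{\frac{d}{400\,kTa}}\bigg\}.
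\]
For any two of these vectors, there is a set $I$ of at least $d/16\ge2$ coordinates on which one equals $1$ and the other equals $0$. At the point equal to $T$ on $I$ and to $0$ elsewhere, the two \stdf s differ by
\[
T(|I|-1)\frac{p(1-p)\tau}{1+(1-p)\tau}\ge\frac{\gamma T\tau}{48}.
\]
By \eqref{eq:KL}, all pairwise divergences are at most $8kTa\tau^2\le d/50$. Fano's inequality shows that under one of these laws, $\|\hat l-l\|_T\ge\gamma T\tau/96$ with probability at least
\[
1-\frac{d/50+\log2}{(d/8)\log2}\ge\frac12 .
\]
Since $\gamma/a=p\ge1/2$, we have $\gamma T\tau\ge\frac1{30}\min\{\gamma T,\sqrt{\gamma dT/k}\}$. This gives \eqref{eq:minimax} in the remaining case. \qed

\end{document}
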